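# A Dimension Threshold for Fuzzy c-Means Clustering of Sampled Persistence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

The persistence diagram of a point cloud contains the features of the underlying shape together with many short bars caused by sampling. For a solid in $\mathbb R^3$ these bars are not negligible in the 2-Wasserstein distance: the diagram leaves every bounded set as the sample grows. We ask whether Fuzzy c-Means (FCM) clustering of such diagrams nevertheless recovers the clustering of the shapes. For uniformly sampled smooth solids of equal volume, we show that it does in dimension at most three. The noise of any two solids cancels, so the distances between sampled diagrams, the optimal cost and the optimal memberships all approach their true values. The dimension is sharp. From dimension four the distances also measure surface area, and from dimension five FCM can assign membership values tending to one to the wrong clusters. The results cover Vietoris–Rips diagrams of loops and Čech diagrams of loops and voids.

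## 1 Introduction

Persistence diagrams summarise the topology of a point cloud at every scale. Davies et al. (2020) extended FCM clustering to the space of diagrams with the 2-Wasserstein distance $W_2$. In their first experiment, nine planar point clouds are grouped according to the topology of the three distributions that produced them. The usual explanation is that sampling noise lies near the diagonal, and so contributes little to the distance.

This explanation does not survive a growing sample. A sample of $N$ points from a $d$-dimensional solid has about $N$ bars of length about $N^{-1/d}$. Their squared lengths add up to about $N^{1-2/d}$, which does not vanish in the plane and diverges in space. However, clustering does not need the diagrams to converge. It only needs their positions relative to each other to converge. We therefore ask: *does the fuzzy clustering of sampled diagrams converge to the fuzzy clustering of the true diagrams, even though the diagrams themselves do not converge?*

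For solids of equal volume the answer is yes when $d\le3$ and no when $d\ge4$.

### 1.1 Related work

**Clustering persistence diagrams.** Turner et al. (2014) studied Fréchet means of diagrams. Davies et al. (2020) and Cao et al. (2022) analysed the fuzzy and hard clustering iterations on a fixed collection of diagrams. Chazal et al. (2020) gave clustering guarantees for sampled shapes after removing the bars below a threshold. We keep every bar, and we study minimisers of the cost rather than a particular iteration.

**Wasserstein convergence.** The closest result is by Arnal et al. (2024). For a generic closed $m$-dimensional submanifold, sampled Čech diagrams converge to the true diagram in $W_p$ exactly when $p>m$. For $p=2$ this leaves only curves. We borrow their separation of small from large scales. Our shapes are solids with boundary, and we obtain convergence of distances in a range where the diagrams diverge.

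**Limit theorems for noise.** Hiraoka et al. (2018) proved a law of large numbers for rescaled diagrams and found the support of the limit. Divol and Polonik (2019) and Divol and Lacombe (2021, Proposition 5.3) strengthened this to Wasserstein convergence on the cube, without a rate. In the original units this controls the noise up to a squared distance $o(N^{1-2/d})$. That accuracy would suffice in the plane, but allows a divergent error in $\mathbb R^3$.

### 1.2 Our contributions

1. We show that a sampled diagram is asymptotically the true diagram plus a deterministic noise measure, which is the same for all solids of a given volume (Theorem 1). For $d\ge3$ the squared error in the noise is $o(N^{1-3/d})$. Distances converge in $W_p$ for every $p\ge\max(2,d-1)$, whereas the noise itself vanishes only for $p>d$.

2. We deduce that FCM is consistent for $d\le3$, with no thresholding of the input (Theorem 2).

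3. We show that neither hypothesis can be dropped. The distance detects volume for $d\ge2$ and surface area for $d\ge4$ (Theorem 3). For $d\ge5$, FCM can cluster by surface area instead of topology (Theorem 4).

## 2 Topological preliminaries

A *solid* is a compact $d$-dimensional submanifold of $\mathbb R^d$ with smooth boundary, where $d\ge2$. It need not be connected. The *value* $s(\sigma)$ of a finite set $\sigma\subset\mathbb R^d$ is half its diameter in the Vietoris–Rips filtration, and the radius of its smallest enclosing ball in the Čech filtration. The complex $K_r(A)$ consists of the finite subsets of $A$ of value at most $r$. We write $D(A)$ for its diagram in degree $q$ over a fixed field, and $(b,s)$ for a bar with birth $b$ and death $s$. Throughout, we fix one of the following cases:

- the Vietoris–Rips filtration with $q=1$;
- the Čech filtration with $q=1$ or $q=d-1$.

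For $d\le3$ these include every positive degree in which a Čech diagram can be non-empty. We write $D_N(X)$ for the diagram of $N$ independent uniform points of a solid $X$. "With high probability" means with probability tending to one.

We view diagrams as counting measures. The distance $W_p$ is the $p$-th root of the least cost of transporting one measure to another, with cost $\|x-y\|_2^p$, where the diagonal may supply or absorb any mass. We use three known facts.

**(F1)** $W_p$ is a metric on measures of finite $p$-th total persistence, and on diagrams it agrees with the matching distance (Divol and Lacombe, 2021, Propositions 3.1 and 3.2).

**(F2)** The bottleneck distance between the diagrams of two compact sets is at most their Hausdorff distance (Chazal et al., 2014). For sublevel diagrams of tame functions it is at most the uniform distance (Cohen-Steiner et al., 2007).

**(F3)** For a finite set, the Vietoris–Rips bars of degree one inject into the Čech bars of degree one, each bar being contained in its image. Indeed, the complexes have the same edges, so the map from Čech to Vietoris–Rips $H_1$ is onto, and a surjection induces such a matching (Bauer and Lesnick, 2015).

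## 3 Large-sample analysis

### 3.1 Distances between sampled diagrams

We normalise the common volume to one, and put $\varepsilon_N=N^{-1/d}\log N$.

**Theorem 1.** *Let $p\ge\max(2,d-1)$. There are deterministic finite measures $\nu_N$, supported in $[0,\varepsilon_N]^2$, such that for all solids $X,Y\subset\mathbb R^d$ of volume one,*
$$W_p\big(D_N(X),\,D(X)+\nu_N\big)\to0
\quad\text{and}\quad
W_p\big(D_N(X),D_N(Y)\big)\to W_p\big(D(X),D(Y)\big)<\infty$$
*in probability.*

The proof is in Appendices A and B. To give some intuition, take $d=3$ and $p=2$. The boundary of a solid disturbs about $N^{2/3}$ bars, each by about $N^{-1/3}$. Moving them back directly costs a constant, which is too much. Instead we relay them through the undisturbed noise in many short steps, which makes the quadratic cost arbitrarily small.

The relay works only where noise is plentiful. The main difficulty is with the rare, unusually large holes, whose birth times may depend on the boundary however far away it is. We bound this influence by counting percolation clusters.

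### 3.2 Clustering sampled diagrams

Fix solids $X_1,\dots,X_n$ and a number of clusters $c$. A clustering consists of centres $M=(M_1,\dots,M_c)$, which are diagrams, and memberships $u_{jk}\ge0$ with $\sum_ku_{jk}=1$. The FCM cost of the true diagrams is
$$J(u,M)=\sum_{j=1}^n\sum_{k=1}^c u_{jk}^2\,W_2\big(M_k,D(X_j)\big)^2 .$$
The sampled cost $J_N$ has $D_N(X_j)$ in place of $D(X_j)$. We call $(u^N,M^N)$ *near-optimal* if its sampled cost is within $1/N$ of $\inf J_N$.

Let $\mathcal U$ be the set of minimisers of $u\mapsto\inf_MJ(u,M)$. Let $\theta_N$ move every point of a diagram a distance $\varepsilon_N$ straight towards the diagonal, deleting those that reach it.

**Theorem 2.** *Let $d\le3$, let the solids have volume one, and let $(u^N,M^N)$ be near-optimal. Then $\mathcal U$ is non-empty and, in probability,*
$$\inf J_N\to\inf J,\qquad \operatorname{dist}(u^N,\mathcal U)\to0,\qquad J(u^N,\theta_NM^N)\to\inf J .$$

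So the learnt memberships are correct in the limit. The learnt centres become optimal for the true shapes after an adjustment whose bottleneck size tends to zero. Taking $c=1$ gives the same conclusion for Fréchet means. The proof is in Appendix B.

## 4 Counterexamples

### 4.1 Volume and surface area

**Theorem 3.** *For solids $X,Y\subset\mathbb R^d$ there is $\kappa>0$ such that the following hold with high probability.*

*(i) $W_2(D_N(X),\emptyset)\ge\kappa N^{1/2-1/d}$.*

*(ii) If the volumes differ, then $W_2(D_N(X),D_N(Y))\ge\kappa N^{1/2-1/d}$.*

*(iii) If $d\ge3$, the volumes agree and the surface areas differ, then $W_2(D_N(X),D_N(Y))\ge\kappa N^{1/2-2/d}$.*

Convex solids have empty true diagrams. Take three of them, either with distinct volumes, or with $d\ge4$, equal volumes and distinct surface areas. Their sampled diagrams stay a positive distance apart. With $c=2$, two of them have membership at least $1/2$ in the same cluster. Hence $\inf J_N$ stays bounded away from $\inf J=0$.

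### 4.2 Arrangements of balls

**Theorem 4.** *Let $d\ge5$ and $c=2$. There are solids $X_1,X_2,X_3$ of volume one whose only optimal true clustering is the hard partition $\{1,2\},\{3\}$, but whose near-optimal sampled memberships converge in probability, up to relabelling, to the hard partition $\{1\},\{2,3\}$.*

Here $X_1$ is a ball, $X_2$ is a row of smaller balls, and $X_3$ consists of the same small balls arranged around a hole. Theorems 3 and 4 are proven in Appendix C.

## 5 Conclusion

In the plane and in space, FCM on raw persistence diagrams learns the true clustering of solids of equal volume, because their noise is asymptotically the same. Above dimension three the boundary makes the noise differ too much. In dimension four we have shown that the distances and the optimal cost fail to converge to their true values, whilst our example of wrong memberships needs dimension five. We have not treated non-uniform sampling, curved submanifolds, degree zero, or Vietoris–Rips diagrams of degree above one.

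## A Cancellation of the noise

### A.1 Setup

Let $X$ have volume one, and let $p\ge2$. Put $R=N^{1/d}$, $T=\log N$ and $\Omega=RX$, with $N$ large. The *depth* $h$ is the signed distance to $\partial\Omega$, positive inside. Let $A_N\subset\Omega$ be the rescaled sample. Let $\Pi$ be a Poisson process of intensity one on $\mathbb R^d$, and let $P=\Pi\cap\Omega$. We use the Mecke formula and the Poincaré inequality for $\Pi$ (Last and Penrose, 2017). The positive constants $C,\kappa$ depend only on $X$ and $p$, and may change between lines.

Almost surely, two simplices of positive dimension have equal values only if they have the same longest edge (Vietoris–Rips), or the same vertices on the same smallest enclosing sphere (Čech). In particular, disjoint ones have different values.

Order the $(q+1)$-simplices by value, breaking ties lexicographically. The *leading simplex* of a non-zero chain is its last one. For a finite set $A\supset\sigma$, let $b_A(\sigma)$ be the least $r\ge0$ such that some chain on $A$ with leading simplex $\sigma$ has its boundary in $K_r(A)$. This number can only decrease as $A$ grows. Define
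$$x_A(\sigma)=\begin{cases}(b_A(\sigma),s(\sigma))&\text{if }b_A(\sigma)>0,\\ (s(\sigma),s(\sigma))&\text{if }b_A(\sigma)=0.\end{cases}$$
By the standard reduction algorithm, the off-diagonal points $x_A(\sigma)$ form $D(A)$. We split $D(A)=Z(A)+S(A)$, where the *noise* $Z(A)$ consists of the bars with death at most $T$, and the *signal* $S(A)$ is the rest.

Let $z_\sigma$ be the midpoint of the longest edge of $\sigma$ (Vietoris–Rips), or the centre of its smallest enclosing ball (Čech). It lies in the convex hull of $\sigma$. We call $\sigma\subset A$ *hollow in $A$* if the open ball $B(z_\sigma,s(\sigma)/4)$ misses $A$.

**Lemma 5.** *If $x_A(\sigma)$ is off the diagonal, then $\sigma$ is hollow in $A$. In the Čech case, the whole open ball $B(z_\sigma,s(\sigma))$ misses $A$.*

*Proof.* The homotopy type of the Čech complex changes only at radii of empty smallest enclosing balls (Bauer and Edelsbrunner, 2017). Distinct such balls have distinct radii, and no other smallest enclosing ball shares their radii. This proves the Čech case.

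The other case is a form of the lune argument of Koyama et al. (2023). Let $yy'$ be the longest edge, put $s=s(\sigma)$, and suppose that $w\in A$ is within $s/4$ of $z_\sigma$. If $yy'v$ has value $s$, then $|v-z_\sigma|<\sqrt3s$, so $|v-w|<2s$. Thus $yvw$ and $y'vw$ have value below $s$. It follows that the boundaries of any two triangles of value $s$ differ by the boundary of a chain of smaller value. So all but the first of these triangles have $b_A=0$. The first has $b_A=s$, as no earlier triangle contains $yy'$. ∎

The *root* of a simplex is its lexicographically first vertex. A *collar* of width $w$ is a set $\{a\le h\le a+w\}$ with $0\le a<a+w\le\sqrt R$. We give $\Omega$ and $\mathbb R^d$ width $\infty$.

**Lemma 6.** *There is $\kappa_0>0$ such that the following hold when $U$ is a collar, $\Omega$ or $\mathbb R^d$, with width $w$.*

*(i) If $\sigma\subset U$ and $s(\sigma)\le\kappa_0R$, then $z_\sigma$ is within $s(\sigma)/8$ of $U$.*

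*(ii) For $1\le s\le w$, the expected number of hollow simplices of $\Pi\cap U$ with dimension at most $d$, root in a Borel set $V$, and value in $(s,\kappa_0R]$ is at most $C\operatorname{vol}(V)e^{-\kappa s^d}$.*

*Proof.* Within distance $\kappa R$ of $\partial\Omega$, the second derivatives of $h$ are $O(1/R)$. There $h(z_\sigma)$ is within $Cs(\sigma)^2/R$ of a convex combination of the depths of the vertices. This gives (i).

By (i) and smoothness, $B(z_\sigma,s(\sigma)/4)\cap U$ has volume at least $\kappa\,s\,s(\sigma)^{d-1}$. Applying the Mecke formula to each dyadic range of values bounds the expectation by
$$C\operatorname{vol}(V)\sum_{j\ge0}(2^js)^{d^2}e^{-\kappa s(2^js)^{d-1}},$$
which gives (ii). ∎

### A.2 The signal

The next lemma combines the skin construction of Edelsbrunner (1999) with the triangulation argument of Cohen-Steiner et al. (2010).

**Lemma 7.** *If a finite set $A$ lies in a cube of side $\ell$, and $0<t\le\ell^2$, then at most $C(\ell^2/t)^{d/2}$ bars of $D(A)$ satisfy $s^2-b^2>t$.*

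*Proof.* By (F3) it is enough to treat the Čech case. For a probability vector $\lambda$ on $A$, with mean $m_\lambda$, put
$$v(\lambda)=\sum_a\lambda_a|a|^2-|m_\lambda|^2,\qquad G_i(x,\lambda)=i|x-m_\lambda|^2+v(\lambda),\qquad g_i(x)=\min_\lambda G_i(x,\lambda),$$
where $i=1,2$ and $x$ lies in the cube.

The relatively open set $\{G_i<u\}$ has convex fibres in each variable. So its projections to $\{g_i<u\}$ and $\{v<u\}$ are homotopy equivalences: a partition of unity gives a section, and each fibre contracts linearly onto it. The projections commute with inclusions. Hence $g_1$ and $g_2$ have the same diagram. Since $g_1$ is the squared distance to $A$, this diagram consists of the points $(b^2,s^2)$.

The function $g_2-2|x|^2$ is a minimum of affine functions, so it is concave. The function $g_2+2|x|^2$ is convex, because $G_2+2|x|^2=|2x-m_\lambda|^2+\sum_a\lambda_a|a|^2$ is jointly convex. So linear interpolation of $g_2$ on simplices of diameter at most $\sqrt t/2$ has error at most $t/2$. The cube has such a triangulation with $C(\ell^2/t)^{d/2}$ simplices, which bounds the number of bars of the interpolant. Now apply (F2). ∎

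**Lemma 8.** *With high probability every bar of $S(A_N)$ dies after $\kappa_0R$. If $p>d/2$, then $W_p(D(X),\emptyset)<\infty$ and $W_p(R^{-1}S(A_N),D(X))\to0$ in probability.*

*Proof.* Except with probability $CNe^{-\kappa T^d}$, every point of $\Omega$ is within $T/10$ of $A_N$. By Lemma 6(i), no simplex with value in $(T,\kappa_0R]$ is then hollow. Lemma 5 gives the first claim.

By Lemma 7, $R^{-1}S(A_N)$ then has at most $Ct^{-d/2}$ bars longer than $t$, for $t\le1$. By (F2) it is within bottleneck distance $\varepsilon_N=T/R$ of $D(X)$. Letting $N\to\infty$ shows that $D(X)$ obeys the same bound.

In a bottleneck matching, keep the $O(\varepsilon_N^{-d/2})$ pairs that contain a bar longer than $\varepsilon_N$, and send all other bars to the diagonal. Summing over dyadic lengths, the cost is at most $C\varepsilon_N^{p-d/2}$. ∎

### A.3 Fluctuations of the noise

Let $\mu=\mathbb E\,Z(P)$ be the mean measure of the Poisson noise.

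**Lemma 9.** $\mathbb E\,W_p(Z(A_N),\mu)^p\le\sqrt N\,T^C$.

*Proof.* Let $\bar Z(A)$ count the points $(b_A(\sigma),s(\sigma))$ in $(0,T]^2$. It differs from $Z(A)$ only on the diagonal. For $0\le r,s\le T$, its mass on $(r,\infty)\times(0,s]$ is
$$F_A(r,s)=\operatorname{rank}\big(\partial:C_{q+1}(K_s(A))\to C_q(K_\infty(A))/C_q(K_r(A))\big).$$
Adding points changes this rank by at most the number of new $(q+1)$-simplices of value at most $T$. The Poincaré inequality therefore gives $\operatorname{Var}F_P(r,s)\le NT^C$.

Realise $A_N$ and $P$ as the first $N$ and $N'$ terms of one uniform sequence, with $N'$ an independent Poisson variable. Then
$$\mathbb E|F_{A_N}-F_P|\le\mathbb E\big[|N-N'|\,(CT^d\max(N,N')/N)^{q+1}\big]\le\sqrt N\,T^C .$$
So on every half-open square, the masses of $\bar Z(A_N)$ and $\mathbb E\bar Z(P)$ differ by at most $\sqrt N\,T^C$ in expectation.

We now use dyadic matching (Dereich et al., 2013). Divide $(0,T]^2$ into $4^j$ squares, for each $j\le\lceil\log_2N\rceil$. Match as much mass as possible in the finest squares, pass the excess to their parents, and repeat. Send the final excess to the diagonal. The excess from level $j$ has expected cost at most $4^j(2^{-j}T)^p\sqrt N\,T^C$, which is at most $\sqrt N\,T^C$ as $p\ge2$. The matching inside the finest squares costs at most $(T/N)^pNT^C$. There are $O(T)$ levels. ∎

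### A.4 The mean of the noise

For $\sigma\subset\Pi$, let $x_\Pi(\sigma)$ be the limit of $x_A(\sigma)$ as finite sets $A$ increase to $\Pi$. It exists by monotonicity, and does not depend on the exhaustion. If it is off the diagonal, then $\sigma$ is hollow in $\Pi$.

Let $\nu$ be the mean measure of the off-diagonal points $x_\Pi(\sigma)$ with root in a unit cube. Let $\nu^T$ be its restriction to deaths at most $T$. Neither measure depends on $X$. The following support property is due to Hiraoka et al. (2018); we include a proof for our definition of $\nu$.

**Lemma 10.** *The measure $\nu$ is positive on every non-empty open subset of $\{0<b<s\}$.*

*Proof.* A fine net of a round $q$-sphere has a bar with arbitrarily large ratio $s/b$. Move its points continuously, keeping them distinct, until they are collinear. The largest ratio, taken as $1$ for the empty diagram, varies continuously by (F2) and ends at $1$. After scaling, every $(b,s)$ with $0<b<s$ is thus a bar of some finite set $A_0$.

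With positive probability, the restriction of $\Pi$ to a large ball is a small perturbation of $A_0$. This cluster is disconnected from the rest of $\Pi$ at all scales up to $2s$. So some $x_\Pi(\sigma)$ is close to $(b,s)$. ∎

From now on, sums run over the $(q+1)$-simplices of $\Pi$ with root in $\Omega$ and value at most $T$. If $\sigma\not\subset P$, we set $x_P(\sigma)=(s(\sigma),s(\sigma))$. By stationarity, the mean measure of the pairs $(x_P(\sigma),x_\Pi(\sigma))$ is a transport plan from $\mu$ to $N\nu^T$. We write $\delta(\sigma)=\|x_P(\sigma)-x_\Pi(\sigma)\|$.

Call $\sigma\subset P$ *$r$-unstable* if $b_A(\sigma)\le r<b_P(\sigma)$ for some finite $A$ with $P\subset A\subset\Pi$. Such a simplex has a *witness*: a finite chain on $\Pi$ with leading simplex $\sigma$ and boundary in $K_r(\Pi)$. For $\sigma\subset P$ and $k\ge1$, the definitions give
$$\delta(\sigma)^k\le s(\sigma)^k\,\mathbf 1[\sigma\text{ is }0\text{-unstable}]+\int_0^{s(\sigma)}kr^{k-1}\,\mathbf 1[\sigma\text{ is }r\text{-unstable}]\,dr.\tag{1}$$
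For a chain $\zeta$, let $\partial_r\zeta$ be the part of $\partial\zeta$ on simplices of value greater than $r$.

**Lemma 11.** *For fixed $s_0$, we have $\mathbb E\sum_{s(\sigma)\le s_0}\delta(\sigma)\le C(s_0)R^{d-1}$.*

*Proof.* The expected number of these simplices not contained in $P$ is $O(R^{d-1})$.

Fix $r\in[0,s_0]$, and choose a witness for each $r$-unstable simplex of value at most $s_0$. The witnesses have distinct leading simplices, so they are independent. Write an element of their span as $\zeta=\zeta_P+\zeta_{\rm out}$, where $\zeta_P$ is the part on $P$. Then $\partial_r\zeta_P=-\partial_r\zeta_{\rm out}$, so this chain is supported on $q$-simplices of $K_{s_0}(P)$ within $2s_0$ of $\partial\Omega$.

If it vanished for some $\zeta\neq0$, then $\zeta_P$ would show that $b_P(\sigma)\le r$ for the leading simplex $\sigma$ of $\zeta$. This contradicts instability, so $\zeta\mapsto\partial_r\zeta_P$ is injective. The expected number of $r$-unstable simplices is therefore $O(R^{d-1})$, uniformly in $r$. Apply (1) with $k=1$. ∎

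The next lemma controls the large holes.

**Lemma 12.** $\displaystyle\lim_{s_0\to\infty}\limsup_{N\to\infty}R^{1-d}\,\mathbb E\sum_{s(\sigma)>s_0}\delta(\sigma)^p=0.$

*Proof for $q=1$.* Fix $s=2^js_0\le T$, and consider triangles with value in $(s,2s]$. Put $L=e^{s/(2d)}$. Then $L\le\sqrt R$, and $L\ge48s$ when $s_0$ is large.

Call a triangle *deep* if all its vertices have depth greater than $L$. If $\delta(\sigma)>0$, then $\sigma$ is hollow in $P$ or in $\Pi$. So by Lemma 6 the triangles that are not deep contribute at most $Cs^pLR^{d-1}e^{-\kappa s^d}$.

Let $Q=\Pi\cap\{0\le h\le L\}$, and let $m$ be the number of bars of $D(Q)$ that meet $(s,2s]$. Lemmas 5 and 6 bound those that die by $\kappa_0R$, and Lemma 7 bounds the others. Hence
$$\mathbb Em\le CLR^{d-1}e^{-\kappa s^d}+C.\tag{2}$$
Call a component of $K_r(Q)$ *crossing* if it has a vertex of depth less than $4s$ and a vertex of depth greater than $L-4s$. Let $\chi(r)$ be the number of crossing components, so that $\chi(0)=0$.

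*Step 1: for $0\le r\le2s$, at most $m+\chi(r)$ deep triangles are $r$-unstable.*

Choose a witness for each, and let $V$ be their span. Split $\zeta\in V$ as $\zeta_{\rm in}+\zeta_Q+\zeta_{\rm out}$. Here $\zeta_{\rm in}$ contains the triangles with a vertex of depth greater than $L$, and $\zeta_{\rm out}$ contains those with a vertex of negative depth. All edges have length at most $4s$. So the vertices of $\zeta_{\rm in}$ have depth greater than $L-4s$, and those of $\zeta_{\rm out}$ have depth less than $4s$.

Put $\alpha=\partial_r\zeta_{\rm in}$ and $\gamma=\partial_r\zeta_{\rm out}$. They have disjoint supports and $\alpha+\gamma=-\partial_r\zeta_Q$, so both are chains on $Q$. Moreover,
$$\partial\alpha+\partial\gamma=\partial(\partial\zeta_Q-\partial_r\zeta_Q),$$
which is a boundary in $K_r(Q)$. So the class $[\partial\alpha]=-[\partial\gamma]\in H_0(K_r(Q))$ is supported on crossing components. It therefore vanishes on a subspace of $V$ of codimension at most $\chi(r)$. On this subspace choose, linearly in $\zeta$, a chain $\alpha'$ in $K_r(Q)$ with $\partial\alpha'=\partial\alpha$.

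Take a basis of the 1-cycles on $Q$ that is adapted to both flags $Z_1(K_t(Q))$ and $B_1(K_t(Q))$. Exactly $m$ basis elements represent bars that meet $(s,2s]$. If $\dim V>m+\chi(r)$, there is $\zeta\ne0$ for which the cycle $\alpha-\alpha'$ has zero coordinates on these elements.

Let $\sigma$ be the leading triangle of $\zeta$, and let $t=s(\sigma)>r$. The cycle $\alpha-\alpha'$ lies in $K_t(Q)$ and has no coordinate on a bar alive at $t$. So it equals $\partial\xi$ for a chain $\xi$ in $K_t(Q)$. The triangles of $\xi$ are disjoint from $\sigma$, so their values are strictly below $t$. Thus $\zeta_{\rm in}-\xi$ is a chain on $P$ with leading triangle $\sigma$ and boundary in $K_r(P)$. This contradicts $b_P(\sigma)>r$.

*Step 2: $\mathbb E\chi(r)\le CR^{d-1}(1+r)^{d+1}/s$.*

Let $\omega$ be the volume of the unit ball, and put
$$\ell=\Big\lfloor\frac{L}{8(1+r)}\Big\rfloor,\qquad k=\frac{\log L}{2\omega(2+2r)^d}.$$
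Explore the component of a vertex breadth first. A crossing component has diameter at least $L/2$, so from any of its vertices the generations $0,\dots,\ell$ are non-empty. Call a vertex *thin* if these generations are non-empty and at least $\ell/2$ of the generations $0,\dots,\ell-1$ have at most $k$ points.

After a generation of at most $k$ points, the next one consists of the Poisson points in an unexplored region of volume at most $\frac12\log L$. So it is empty with conditional probability at least $L^{-1/2}$. A point inserted into the collar is therefore thin with probability at most $(1-L^{-1/2})^{\ell/2}\le e^{-\kappa\sqrt L/s}$.

A crossing component either has a thin vertex or has at least $\ell k/2$ vertices. By the Mecke formula,
$$\mathbb E\chi(r)\le CLR^{d-1}\Big(\frac2{\ell k}+e^{-\kappa\sqrt L/s}\Big),$$
which gives the claim.

*Step 3: $\mathbb E\chi(r)\le C+CR^{d-1}e^{-\kappa r^d}$ for $r\ge1$.*

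Let $U=\{L/2\le h\le L/2+2r\}$. Every crossing component contains a component of $K_r(\Pi\cap U)$. The number of those is at most one more than the number of minimum spanning tree edges of $\Pi\cap U$ with value greater than $r$. Such edges are hollow, so Lemma 6 bounds those with value at most $\kappa_0R$. At most $C$ have larger value, by packing.

*Step 4.* The geometric mean of the last two bounds, or Step 2 alone when $r<1$, gives
$$\mathbb E\chi(r)\le C+CR^{d-1}s^{-1/2}e^{-\kappa r^d}.$$
By (1), (2) and Step 1, the range $(s,2s]$ contributes at most $CR^{d-1}s^{-1/2}+Cs^p$. The sum over $j$ is at most $CR^{d-1}s_0^{-1/2}+CT^p$. ∎

*Proof for the Čech filtration with $q=d-1$.* Let $f_A$ be the distance function to $A$. For finite $A$, Alexander duality identifies the bars alive at $r$ with the bounded components of $\{f_A>r\}$, and their deaths with the maxima of $f_A$ on these components. So $x_A(\sigma)$ is off the diagonal exactly when $z_\sigma$ is a local maximum of $f_A$ with nearest points $\sigma$. In that case, for $r<s(\sigma)$, we have $b_A(\sigma)\le r$ exactly when $z_\sigma$ maximises $f_A$ on its component of $\{f_A>r\}$.

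By Lemma 6, summed over dyadic ranges, simplices with a vertex of depth at most $2s(\sigma)$ contribute at most $CR^{d-1}e^{-\kappa s_0^d}$. Consider any other $\sigma$ with $\delta(\sigma)>0$. Its enclosing ball lies in the interior of $\Omega$. So $z_\sigma$ is a local maximum of $f_A$, with nearest points $\sigma$, for every $A$ between $P$ and $\Pi$. In particular, $\sigma$ is not $0$-unstable.

Suppose that $\sigma$ is $r$-unstable, and let $U$ be the component of $z_\sigma$ in $\{f_\Pi>r\}$. As $f_\Pi\le f_A$, this component is bounded and the maximum of $f_\Pi$ on it is $s(\sigma)$. So distinct simplices give distinct components.

We claim that $U$ comes within $r+1$ of $\partial\Omega$. Otherwise $h>r+1$ on $U$. If $f_\Pi(y)\ge h(y)$ at some $y\in U$, this inequality persists along a shortest segment from $y$ to $\partial\Omega$. Then $U$ would contain a point of depth $r+1$. Hence $f_\Pi<h$ on $U$, and so $f_P=f_\Pi$ on its closure. Thus $U$ is also a component of $\{f_P>r\}$, which gives $b_P(\sigma)\le r$, a contradiction.

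Cover $\partial\Omega$ by $CR^{d-1}$ unit balls. By stationarity, the expected number of these $r$-unstable simplices is at most $CR^{d-1}g(r,s_0)$. Here $g(r,s_0)$ is the expected number of bounded components of $\{f_\Pi>r\}$ that meet $B(0,r+2)$ and on which $f_\Pi$ exceeds $s_0$ somewhere.

Counting cells in an arrangement of spheres, at most $C(1+|\Pi\cap B(0,2r+2)|)^d$ components meet this ball. There are none unless $B(0,2r+2)$ contains an empty ball of radius $r$. By Cauchy–Schwarz, $g(r,0)\le Ce^{-\kappa r^d}$. Each bounded component has a finite maximum, so dominated convergence gives $\int_0^\infty r^{p-1}g(r,s_0)\,dr\to0$ as $s_0\to\infty$. Apply (1). ∎

**Lemma 13.** $W_p(\mu,N\nu^T)^p=o(R^{d-1})$.

*Proof.* Fix $s_0$ and $\eta>0$. From the plan above, remove the pairs with $s(\sigma)\le s_0$ and $\delta(\sigma)>\eta$. Let $\lambda\le\mu$ and $\lambda'\le N\nu^T$ be the off-diagonal parts of their marginals. By Lemma 11, each has mass at most $B=C(s_0)R^{d-1}/\eta$.

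Put $\mu'=N\nu^T-\lambda'$. Leaving $\lambda$ in place and using the rest of the plan gives
$$W_p(\mu,\mu'+\lambda)^p\le\mathbb E\sum_{s(\sigma)>s_0}\delta(\sigma)^p+C(s_0)\eta^{p-1}R^{d-1}.\tag{3}$$

Cut the triangle $\{0\le b\le s\le s_0\}$ into cells by a square grid of mesh $s_0/k$. Each cell has positive $\nu$-mass by Lemma 10, and $B=o(N)$. So for fixed $k$ and large $N$, each cell has $\mu'$-mass at least $B$.

Number the cells in a row towards the diagonal. Let $\lambda_i$ be the part of $\lambda$ in cell $i$. Choose a measure $\rho_i\le\mu'$ in cell $i$ with the same mass as $\lambda_1+\dots+\lambda_{i-1}$. Move $\lambda_i+\rho_i$ onto $\rho_{i+1}$, or onto the diagonal in the last cell. Over all rows, this transports $\mu'+\lambda$ to $\mu'$. The total mass moved is at most $kB$, so
$$W_p(\mu'+\lambda,\mu')^p\le kB(3s_0/k)^p.\tag{4}$$
The same bound holds for $W_p(\mu'+\lambda',\mu')^p$, and $\mu'+\lambda'=N\nu^T$.

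Combine (3) and (4) by the triangle inequality, and divide by $R^{d-1}$. Let $N\to\infty$, then $k\to\infty$, then $\eta\to0$. Finally let $s_0\to\infty$ and use Lemma 12. ∎

## B Convergence of the clustering

*Proof of Theorem 1.* Let $\nu_N$ be the image of $N\nu^T$ under $x\mapsto x/R$. We have $p\ge d-1$ and $p>d/2$. So Lemmas 9 and 13 give
$$\mathbb E\,W_p(R^{-1}Z(A_N),\nu_N)^p\le R^{-p}\big(R^{d/2}T^C+o(R^{d-1})\big)\to0 .$$
Adding the transport plan of Lemma 8 proves the first limit.

Now take finitely many solids $X_j$ of volume one, and write $D_j=D(X_j)$ and $D_j^N=D_N(X_j)$. Let $Z$ be the noise of the first sample, in the original units. It is a diagram, and $\theta_NZ=\emptyset$. By the above,
$$e_N=\max_jW_p(D_j^N,D_j+Z)+\max_jW_p(\theta_ND_j,D_j)\to0$$
in probability. The second term tends to zero by Lemma 8 and dominated convergence.

The map $M\mapsto M+Z$ is 1-Lipschitz for $W_p$. So is $\theta_N$, as it comes from a 1-Lipschitz map of the half-plane that fixes the diagonal. Since $\theta_N(D_j+Z)=\theta_ND_j$, we have $W_p(\theta_ND_j^N,D_j)\le e_N$. Hence, for every diagram $M$,
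$$W_p(M+Z,D_j^N)\le W_p(M,D_j)+e_N,\qquad W_p(\theta_NM,D_j)\le W_p(M,D_j^N)+e_N.\tag{5}$$
Take $M=D_i$ in the first inequality and $M=D_i^N$ in the second. This gives $|W_p(D_i^N,D_j^N)-W_p(D_i,D_j)|\le2e_N$. ∎

*Proof of Theorem 2.* As $d\le3$, we may take $p=2$ in (5). We have $\sum_{j,k}u_{jk}^2\le n$, so Minkowski's inequality gives
$$\sqrt{J_N(u,M+Z)}\le\sqrt{J(u,M)}+\sqrt n\,e_N,\qquad\sqrt{J(u,\theta_NM)}\le\sqrt{J_N(u,M)}+\sqrt n\,e_N,$$
where the maps act on each centre. These prove the first and third limits.

Put $V(u)=\inf_MJ(u,M)$. If $u'\to u$ and $\eta>0$, then eventually $u'^2_{jk}\ge(1-\eta)u_{jk}^2$ for all $j,k$, and so $V(u')\ge(1-\eta)V(u)$. Thus $V$ is lower semicontinuous on a compact set. It attains its minimum, and stays bounded away from it outside any neighbourhood of $\mathcal U$. The third limit gives $V(u^N)\to\min V$, and the second follows. ∎

## C Details of the counterexamples

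### C.1 Volume and surface area

*Proof of Theorem 3.* Rescale by $R$ as before. Now $X$ has any volume $v$, and $P$ is a Poisson process of intensity $1/v$ on $\Omega$. For small fixed $t>0$, put $\varphi(b,s)=\min(s,t)-\min(b,t)$ and
$$\Phi(A)=\sum_{x\in D(A)}\varphi(x)=\int_0^t\beta_r(A)\,dr,$$
where $\beta_r(A)$ is the $q$-th Betti number of $K_r(A)$.

The function $\varphi$ is Lipschitz, and vanishes on the diagonal and for $b\ge t$. The number of bars with $b<t$ is at most the number of $q$-simplices of $K_t$. This has mean and variance $O(N)$, so it is at most $CN$ with high probability. For two rescaled samples, Cauchy–Schwarz then gives
$$|\Phi(A_N)-\Phi(A_N')|\le C\sqrt N\,W_2(D(A_N),D(A_N')).\tag{6}$$
The same holds when $A_N'$ is empty.

Adding points changes $\beta_r$ by at most the number of new simplices of dimensions $q$ and $q+1$. As in Lemma 9, with $t$ in place of $T$,
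$$\mathbb E|\Phi(A_N)-\mathbb E\Phi(P)|\le C\sqrt N.\tag{7}$$

It remains to expand the mean. By Möbius inversion, $\beta_r(A)=\sum_{F\subset A}\psi_r(F)$, where $\psi_r(F)=\sum_{F'\subset F}(-1)^{|F\setminus F'|}\beta_r(F')$. We have $|\psi_r(F)|\le4^{|F|}$. Betti numbers add over components, so $\psi_r(F)=0$ unless $K_r(F)$ is connected. With $y_1=0$, the Mecke formula gives
$$\mathbb E\beta_r(P)=\sum_k\frac{r^{d(k-1)}}{v^kk!}\int\psi_1(y_1,\dots,y_k)\operatorname{vol}\{x:x+ry_i\in\Omega\text{ for all }i\}\,dy_2\cdots dy_k .$$
Counting spanning trees, the connected configurations have measure at most $k^{k-2}C^k$. So the series converges geometrically for small $r$.

The volume in the integrand differs from $Nv$ by at most $CkR^{d-1}$. For fixed $y$, with $\mathbf n$ the outward normal, it equals
$$Nv-rR^{d-1}\int_{\partial X}\max_i\langle y_i,\mathbf n\rangle+o(R^{d-1}).$$
Since $\psi_1$ is rotation invariant, the integral over $y$ does not depend on $\mathbf n$. Dominated convergence now gives
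$$\mathbb E\Phi(P)=N\,a(t,v)-R^{d-1}\operatorname{area}(\partial X)\,a'(t,v)+o(R^{d-1}),\tag{8}$$
where $a$ and $a'$ do not otherwise depend on $X$.

Let $k_0$ be the least $k$ for which $\beta_1$, the Betti number at radius one, is non-zero on a set of $k$-point configurations of positive measure. It is finite by the proof of Lemma 10, and at least three. The terms with $k<k_0$ vanish, and for $k=k_0$ we have $\psi_1=\beta_1\ge0$ almost everywhere. So there are $a_0,a_0'>0$ such that, as $t\to0$,
$$a(t,v)\sim a_0v^{1-k_0}t^{d(k_0-1)+1},\qquad a'(t,v)\sim a_0'v^{-k_0}t^{d(k_0-1)+2}.$$

Fix a sufficiently small $t$. By (7) and (8), with high probability the left side of (6) is at least $\kappa N$ in cases (i) and (ii). In case (iii) it is at least $\kappa R^{d-1}$, as $\sqrt N=o(R^{d-1})$ for $d\ge3$. Dividing the distances by $R$ gives the theorem. ∎

### C.2 Arrangements of balls

*Proof of Theorem 4.* Choose a finite set with non-empty diagram. Let $X_3$ be a union of disjoint balls of radius $a$ around its points, with $a$ so small that $D(X_3)\ne\emptyset$ by (F2). Let $X_2$ consist of equally many disjoint balls of radius $a$ with collinear centres. Let $X_1$ be one ball of the same total volume, and scale so that this volume is one.

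The offsets of $X_1$ and $X_2$ have contractible components. So $D(X_1)=D(X_2)=\emptyset$, using (F2) and (F3) in the Vietoris–Rips case. The true cost is therefore zero only for the hard partition $\{1,2\},\{3\}$. The surface areas of $X_1$ and $X_2$ differ, so with high probability
$$W_2(D_1^N,D_2^N)^2\ge\kappa R^{d-4}.\tag{9}$$

We next show that the signals of $X_2$ and $X_3$ have at most $T^C$ bars with high probability. We localise the critical points, in the spirit of Arnal et al. (2024), working in the original units. By (F3) it is enough to treat the Čech case. By Lemmas 5 and 8, each signal bar has a death simplex whose enclosing ball $B(z,\rho)$ is empty, with $\kappa_0\le\rho\le C$. By the $\varepsilon$-net theorem (Haussler and Welzl, 1987), with high probability every empty ball meets the solid in volume at most $CT/N$.

Put $\eta=(T/N)^{2/(d+1)}$, and suppose that the ball $B(o,a)$ of the solid contains a vertex of this simplex. A lens of small thickness $w$ has volume at least $\kappa w^{(d+1)/2}$, so
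$$0\le\rho+a-|z-o|\le C\eta .$$
The vertex lies in this lens. So it is within $C\eta$ of $\partial B(o,a)$, and within $C\sqrt\eta$ of $(az+\rho o)/(a+\rho)$.

Since $z$ is a convex combination of the vertices, it lies within $C\sqrt\eta$ of the affine hull of the centres $o$ involved. It is also equidistant from them up to $C\eta$. These are approximate linear equations for $z$, whose homogeneous part has only the zero solution. For each of the finitely many sets of centres, they confine $z$, and hence $\rho$, to a deterministic set of diameter $C\sqrt\eta$. So all vertices lie in a deterministic set of volume at most $C\eta^{(d+1)/2}=CT/N$. With high probability this set contains $O(T)$ sample points, which span at most $T^C$ simplices of dimension $q+1$.

The signal bars have bounded length, so sending them to the diagonal costs at most $T^C$. For large $N$, different balls do not interact at scales up to $\varepsilon_N$. So $X_2$ and $X_3$ have exactly the same mean noise $\mu$. By Lemma 9, with high probability
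$$W_2(D_2^N,D_3^N)^2\le R^{d/2-2}T^C.\tag{10}$$

Put $\alpha=1+W_2(D_2^N,D_3^N)$ and $\gamma=W_2(D_1^N,D_2^N)$. As $d\ge5$, (9) and (10) give $\alpha/\gamma\to0$ in probability. Using $D_1^N$ and $D_2^N$ as centres shows that a near-optimal clustering costs at most $\alpha^2$.

Each diagram has membership at least $1/2$ in some cluster, whose centre is then within $2\alpha$ of it. The centre near $D_1^N$ is at least $\gamma-3\alpha$ from $D_2^N$ and $D_3^N$. So their memberships in it are at most $\alpha/(\gamma-3\alpha)$, which tends to zero. The other centre is therefore within $2\alpha$ of $D_2^N$, and the membership of $D_1^N$ in it tends to zero in the same way. ∎
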